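\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[numbers,square]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{thm}{section}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\overline{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dtv}{d_{TV}(\mathcal{L}(W),\mathcal{L}(Y))}

\title{Erlang approximation for many-server queues under a residual life constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent{\bf Abstract}
We bound the total variation distance between the stationary numbers of customers in an M/G/$k$ queue and in the M/M/$k$ queue with the same load. The bound depends on neither the number of servers nor the load. It requires the service time to have bounded mean residual life, as it does when its failure rate is bounded below by a positive constant. For NBUE service times with mean $1$ and variance $1-\varepsilon$, the distance is at most an absolute constant times $\varepsilon^{3/4}$, and we show that the exponent $3/4$ cannot be improved. Further applications are given to service times with monotone mean residual life and to the mean waiting time.
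\vspace{12pt}

\section{Introduction and main result}\label{sec:intro}

Let $W$ be the number of customers present in a stationary M/G/$k$ queue. Customers arrive in a Poisson process of rate $\lambda$ and are served in order of arrival by $k$ identical servers. Service times are i.i.d.\ copies of a nonnegative random variable $S$. We choose the unit of time so that $\E S=1$, and assume that $\rho=\lambda/k<1$. If $S$ is exponential then $W$ has the law of Erlang's random variable $Y$, defined by
$$
\P(Y=n)=\P(Y=0)\frac{\lambda^n}{n!}\quad(0\leq n\leq k)\,,\qquad
\P(Y=k+q)=\P(Y=k)\rho^q\quad(q\geq0)\,.
$$
The probability $C=\P(Y\geq k)$ is the Erlang C formula. These expressions are routinely used when $S$ is not exponential. Our subject is the resulting error,
$$
\dtv=\sup_{A\subseteq\mathbb{Z}^+}|\P(W\in A)-\P(Y\in A)|\,.
$$

With one server $Y$ is geometric. Daly \cite[Corollary 1.2]{d16} proved that if $k=1$ and $S$ is new better than used in expectation (NBUE), then
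\begin{equation}\label{eq:daly}
\dtv\leq\frac{\rho^2}{2}\left(1-\Var(S)\right)\,.
\end{equation}
Thus the approximation does not deteriorate as $\rho\to1$. The proof combines a failure rate bound of Ross \cite{r06} with the Pollaczek--Khinchine formula, both of which are single-server results.

Much less is known with many servers. Continuity theorems \cite{w74,kr90} show that the error tends to zero as $S$ approaches the exponential law, for fixed $k$ and $\lambda$. In the Halfin--Whitt regime \cite{hw81}, where $k-\lambda$ is of order $\sqrt k$, the limit depends on the service distribution in a complicated way \cite{gg13,ar20}. Two moments of $S$ do not in general determine even the mean waiting time with any accuracy \cite{ghdz10}. Stein's method has given diffusion approximations valid for all $k$ and $\lambda$ when service is exponential \cite{bdf16}, and in the Halfin--Whitt regime for a fixed phase-type law when customers abandon \cite{bd17}. Li and Goldberg \cite{lg25} and Hong \cite{h25} bound the mean queue length by a multiple of $(1-\rho)^{-1}$, uniformly in $k$. These last results control the size of $W$, but not its distance from $Y$. We know of no earlier bound on that distance which is uniform in $k$ and $\lambda$ and tends to zero as $S$ approaches the exponential law.

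To state our bound, write $\F(t)=\P(S>t)$ and $\F_e(t)=\int_t^\infty\F(u)\,du$. Then $\F_e$ is the tail of the equilibrium residual service time $S_e$, which has density $\F$. We will assume that the mean residual life $\E[S-t\,|\,S>t]$ is at most $b$, that is,
\begin{equation}\label{eq:mrl}
\F_e(t)\leq b\F(t)\qquad\mbox{for all }t\geq0\,.
\end{equation}
Necessarily $b\geq1$, and $b=1$ is the NBUE case. Condition (\ref{eq:mrl}) holds if $S$ has failure rate at least $1/b$. It is the condition used in \cite{r06}, in Section 1.1 of \cite{d16}, and in \cite{h25}. We define
$$
h(t)=\F(t)-\F_e(t)\,,\qquad D(S)=\int_0^\infty\left(t^{-1/2}+t\right)|h(t)|\,dt\,.
$$
Note that $D(S)=0$ if and only if $S$ is exponential. Our main result is the following.

\begin{thm}\label{thm:main}
For each $b\geq1$ there is a finite constant $K(b)$ with the following property. If $\E S=1$ and (\ref{eq:mrl}) holds, then for every $k\geq1$ and every $0<\lambda<k$,
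$$
\dtv\leq K(b)D(S)\,.
$$
\end{thm}

The service time need not have a density, and may be lattice. We make no attempt to evaluate $K(b)$, so the explicit bound (\ref{eq:daly}) remains preferable when $k=1$.

We first apply the theorem to NBUE service times. Section \ref{sec:mon} treats service times with monotone mean residual life. Theorem \ref{thm:main} is proved in Section \ref{sec:proof}. In Section \ref{sec:further} we show that our NBUE bound is of the best possible order, and give a related bound in Wasserstein distance.

The proof uses the generator form of Stein's method \cite{b90,bd17}. We apply the generator of the M/G/$k$ queue to Erlang's law, giving the customers in service independent equilibrium residual times. Such laws are exact for loss systems \cite{s57}, and underlie the classical approximations of \cite{nr78,thf81}. The error is expressed through the effect of delaying one server, computed as in perturbation analysis \cite{g91}. Singling out a server is also the idea of the leave-one-out technique of \cite{h25}. The main work is to bound this effect uniformly in $k$ and $\lambda$ for test functions with no smoothness.

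\subsection{Application to NBUE service times}

Under (\ref{eq:mrl}) all moments of $S$ are finite, and
\begin{equation}\label{eq:mom}
\int_0^\infty h(t)\,dt=\frac{1-\Var(S)}{2}\,,\qquad\int_0^\infty(1+t)h(t)\,dt=1-\frac{\E[S^3]}{6}\,.
\end{equation}
When $S$ is NBUE we have $h\geq0$, and we obtain a many-server version of (\ref{eq:daly}).

\begin{cor}\label{cor:nbue}
There is an absolute constant $K$ such that, if $S$ is NBUE with $\E S=1$, then for all $k\geq1$ and $0<\lambda<k$,
$$
\dtv\leq K\left(1-\Var(S)\right)^{3/4}\,.
$$
\end{cor}
\begin{proof}
Let $\varepsilon=1-\Var(S)$, which we may take to be positive. Since $\F_e(t)\geq1-t$, we have $0\leq h(t)\leq t$. Splitting at $t=\sqrt\varepsilon$ and using (\ref{eq:mom}) gives $\int t^{-1/2}h(t)\,dt\leq2\varepsilon^{3/4}$. Since $h\leq\F$ and $\F_e(t)\leq e^{-t}$, splitting at $a=\log(1/\varepsilon)$ gives $\int th(t)\,dt\leq a\varepsilon+(a+1)e^{-a}$. This is also $O(\varepsilon^{3/4})$. Now apply Theorem \ref{thm:main} with $b=1$.
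\end{proof}

In view of (\ref{eq:daly}), one might expect the exponent to be $1$. We show in Theorem \ref{thm:sharp} that $3/4$ is correct. The extremal queues are in the Halfin--Whitt regime.

\section{Approximation for DMRL and IMRL service times}\label{sec:mon}

We say that $S$ is DMRL (respectively, IMRL) if its mean residual life $\F_e(t)/\F(t)$ is nonincreasing (respectively, nondecreasing) on $\{t\geq0:\F(t)>0\}$. These classes contain the distributions with increasing and decreasing failure rate, respectively. For them the error is linear in a moment deficit.

\begin{cor}\label{cor:mon}
Let $\E S=1$. Suppose either that $S$ is DMRL with $\P(S=0)=0$, in which case we take $b=1$, or that $S$ is IMRL and satisfies (\ref{eq:mrl}). Then for all $k\geq1$ and $0<\lambda<k$,
$$
\dtv\leq K'(b)\left|1-\frac{\E[S^3]}{6}\right|\,,
$$
where $K'(b)$ depends only on $b$.
\end{cor}
\begin{proof}
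In both cases $h$ has constant sign and $a(t)=|h(t)|/\F(t)$ is nondecreasing. Hence
$$
\int_0^{1/2}t^{-1/2}|h(t)|\,dt\leq\sqrt2\,a(1/2)\,,\qquad\int_{1/2}^\infty|h(t)|\,dt\geq a(1/2)\F_e(1/2)\geq\frac{a(1/2)}2\,.
$$
So $D(S)$ is at most a constant times $\int(1+t)|h(t)|\,dt$, and we use (\ref{eq:mom}).
\end{proof}

To illustrate, let $S$ have a gamma distribution with mean $1$ and variance $v\leq2$. Then $S$ is DMRL if $v\leq1$, and is IMRL with $b=v$ otherwise. Since $\E[S^3]/6-1=(v-1)(2v+5)/6$, the error is at most an absolute constant times $|1-v|$. In the other direction, take $k=1$ and let $\rho\to1$. Then $(1-\rho)W$ has an exponential limit with mean $(1+v)/2$, while $(1-\rho)Y$ has one with mean $1$. The supremum of the error over $k$ and $\lambda$ is therefore of exact order $|1-v|$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Throughout, $K$ is a positive constant which depends only on $b$ and may change from line to line. We write $\Delta\varphi(n)=\varphi(n+1)-\varphi(n)$, and
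$$
\kappa=k-\lambda\,,\qquad\tau=\frac{\sqrt k}{\kappa}\,,\qquad B=\P(Y=k-1\,|\,Y<k)\,.
$$
Note that $\tau>2$ implies $\rho>1/2$. Let $\Pi$ be Poisson with mean $\lambda$. Then $\P(Y=k-1)\leq\P(\Pi=k-1)\leq B$, and every point probability of $\Pi$ is at most $\lambda^{-1/2}$. Stirling's formula gives $\lambda\P(\Pi=k-1)\geq\sqrt k\,e^{-1-\kappa^2/\lambda}$. Hence
\begin{equation}\label{eq:erl}
\kappa C=(1-C)\lambda B\leq\sqrt\lambda\,,\qquad\lambda B\geq e^{-3}\sqrt k\quad\mbox{if }\tau\geq1\mbox{ and }\rho\geq\tfrac12\,.
\end{equation}
By (\ref{eq:mrl}), $\F_e(t)\leq e^{-t/b}$, $\F(t)\leq e^{(1-t)/b}$ and $\E[S^2]\leq2b$. The Paley--Zygmund inequality gives $\P(S>1/2)\geq1/(8b)$. So, for i.i.d.\ copies $S_i$ of $S$,
\begin{equation}\label{eq:ld}
\P(S_1+\cdots+S_n\leq n/K)\leq Ke^{-n/K}\,.
\end{equation}

The \emph{state} of a queue consists of the residual times of the customers in service and the number of customers waiting. States are partially ordered by lengthening residual times (possibly from zero) and adding customers. We use two standard facts; see \cite{kw55} and Chapter XII of \cite{a03}. First, by the Kiefer--Wolfowitz recursion, starting and completion times are continuous, piecewise linear, nondecreasing functions of the service times and initial residual times. They do not decrease when customers are added. Second, if $\rho<1$ the queue regenerates by emptying, and the number $W(t)$ present at time $t$ converges in distribution to $W$ from any initial state.

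We may assume that $S$ has a density $g$. Indeed, let $S_\delta=(1-\delta)S+\delta S'$, with $S'$ an independent unit exponential. Bounds on the mean residual life add under independent sums, so $S_\delta$ satisfies (\ref{eq:mrl}). Also $D(S_\delta)\to D(S)$ by dominated convergence. For small $\delta$, all these queues are dominated by a single stable queue with service times $S+\delta_0S'$, which was empty at some time before $0$. Their sizes at time $0$ therefore converge almost surely to $W$. With a density, ties between completion times have probability zero.

\subsection{The run of a server}\label{sec:run}

Suppose that server 1 has residual time $r>0$, and let $\xi$ be the state formed by the other servers and the waiting customers. The \emph{run} of server 1 lasts until it first falls idle. Its successive completions occur at the \emph{epochs} $t_0=r$ and $t_n=r+S_1+\cdots+S_n$. Let $L_n$ be the number of customers left behind by the departure at $t_n$. The run ends at $t_R$, where
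$$
R=\min\{n\geq0:L_n<k\}\,.
$$

We will make repeated use of the following description of a run. Draw $S_1,S_2,\ldots$ in advance, independently of everything else. Given the epochs, the other servers notice server 1 only through the loss of a waiting customer at each of $t_0,\ldots,t_{R-1}$. The service times of waiting customers have not yet been used. We may therefore suppose that the customer lost at $t_i$ is the \emph{most recent} arrival not already lost, without changing the law of any starting or completion times. Call this customer \emph{deleted}. Its identity depends only on the arrival times and the epochs. Given $n$, the \emph{reduced queue} is the queue at the other servers, with the customers deleted at $t_0,\ldots,t_{n-1}$ omitted from the outset. We note two properties.

\begin{itemize}
\item[(R1)] We have $R\geq n$ if and only if, at each of $t_0,\ldots,t_{n-1}$, there is a customer to delete and the reduced queue has no free server. On this event $L_n$ is the size of the reduced queue at $t_n$.
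\item[(R2)] Given the arrival times of the $n$ deleted customers, the remaining arrivals form a Poisson process from which some intervals have been removed. The mean measure of these intervals is stochastically at most $\Gamma_n$, a sum of $n$ independent unit exponentials.
\end{itemize}
For (R1), observe that the reduced queue has no arrivals between the arrival of the customer deleted at $t_i$ and the time $t_i$. So that customer is still waiting at $t_i$ exactly when no server is free at $t_i$. Property (R2) holds because the deleted customers are found by searching backwards from each epoch in turn. Both properties remain true for Poisson arrivals with any atomless mean measure.

For a horizon $H<\infty$, a function $\varphi$ with bounded increments and a weight $w(t)\equiv1$ or $w(t)=t$, define a function $V$ of the initial state by
$$
V=\E\int_0^Hw(t)\varphi(W(t))\,dt\,.
$$

\begin{lem}\label{lem:run}
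\begin{itemize}
\item[(i)] Given the epochs, $R$ is stochastically increasing in $\xi$.
\item[(ii)] Let $n^*$ be the first index with $t_{n^*}\geq1/2$. Then $R\leq n^*+R^*$ in a coupling in which $R^*$, given $(n^*,t_{n^*})$, is distributed as $R$ for the initial state $(\xi,t_{n^*})$.
\item[(iii)] $V$ is Lipschitz in $r\geq0$, and for almost every $r$
$$
\frac{\partial V}{\partial r}=\E\sum_{n=0}^Rw(t_n)I(t_n<H)\Delta\varphi(L_n)\,.
$$
\end{itemize}
\end{lem}
\begin{proof}
For (i), put any additional customers at the front of the line. While the run in the smaller system continues, the same customers are deleted in both systems. The larger system has the more congested reduced queue, and (R1) applies. For (ii), cancel the deletions before $t_{n^*}$. By induction, the set of deleted customers can only shrink, and we use (R1) again.

For (iii), fix the arrival and service times. Each completion time is piecewise linear in $r$. Its slope is $1$ if it is one of $t_0,\ldots,t_R$, and is $0$ otherwise. Delaying the completion at $t_n$ replaces $L_n$ by $L_n+1$ for the duration of the delay. The pathwise integral has Lipschitz constant at most a multiple of the number of customers involved, so Fubini's theorem gives the result.
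\end{proof}

\subsection{The Stein equation}

Consider a queue with $j\geq1$ servers; we will need $j=k$ and $j=k-1$. Let $\nu_n$ be the law of the state with $n$ customers in which those in service have independent residual times distributed as $S_e$. For $\eta>0$ let
$$
\gamma^\eta_q=\eta(1+\eta)^{-q-1}\,,\qquad\langle a\rangle_\eta=\sum_{q\geq0}\gamma^\eta_qa_q\,,\qquad\mu_\eta=\sum_{q\geq0}\gamma_q^\eta\nu_{j+q}\,.
$$
Thus $\gamma^\eta$ is the geometric law with mean $1/\eta$. We let $\gamma^\infty$ be the point mass at $0$. When $j=k$, let $\nu_*=\sum_{n<k}\P(Y=n\,|\,Y<k)\nu_n$.

Let $f$ be a measurable function of the state, bounded by a multiple of one plus the number of customers. Let $f_q(r)$ be its mean when $q$ customers are waiting, one server has residual time $r$, and the others have independent equilibrium residual times. If $r=0$, that server is free and at once takes a waiting customer if there is one, so that $f_{q+1}(0)=\E f_q(S)$. Put
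$$
x_q=\E f_q(S)-f_q(0)\,,\qquad y_q=\E f_q(S_e)-f_q(0)\,.
$$
Finally, let $\nu\A f$ be the right derivative at $t=0$ of the mean of $f$ at time $t$, when the initial law is $\nu$.

\begin{lem}\label{lem:gen}
We have
\begin{align}
\nu_{j+q}\A f&=\lambda(y_{q+1}-y_q)-(j-\lambda)x_q\,,\label{eq:gen1}\\
\mu_\eta\A f&=\lambda\eta\left(\langle y\rangle_\eta-y_0\right)-(j-\lambda)\langle x\rangle_\eta\,,\label{eq:gen2}\\
\nu_*\A f&=\lambda Bx_0\qquad(\mbox{for }j=k)\,.\label{eq:gen3}
\end{align}
If $f$ is increasing, then $0\leq y_q\leq bx_q$.
\end{lem}
\begin{proof}
In a short time $t$, the residual density $\F(r)$ of a busy server becomes $\F(r+t)=\F(r)-tg(r)+o(t)$ in $L^1$. The missing mass $t+o(t)$ corresponds to a completion. Two or more events occur with probability $o(t)$. Since translation is continuous in $L^1$, the law at time $t$ has a derivative at $0$ in total variation. The same is true with the weight one plus the number of customers.

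Under $\nu_{j+q}$, each server therefore contributes $f_q(0)-\E f_q(S)=-x_q$. Arrivals contribute $\lambda[\E f_{q+1}(S_e)-\E f_q(S_e)]=\lambda(y_{q+1}-y_q+x_q)$. This proves (\ref{eq:gen1}), and summing gives (\ref{eq:gen2}). Similarly, $\nu_n\A f=\lambda z_n-nz_{n-1}$ for $n<k$, where $z_n$ is the mean effect on $f$ of adding a new customer to $\nu_n$. With weights proportional to $\lambda^n/n!$ this telescopes, and $z_{k-1}=x_0$, which gives (\ref{eq:gen3}). The last claim follows from (\ref{eq:mrl}), since $x_q=\int\F\,df_q$ and $y_q=\int\F_e\,df_q$.
\end{proof}

For each of these initial laws $\nu$, the proof also shows that $t\mapsto\E_\nu\varphi(W(t))$ is locally Lipschitz. The Markov property then gives
\begin{equation}\label{eq:dynkin}
\nu\A V=\int_0^Hw(t)\,\frac{d}{dt}\E_\nu\varphi(W(t))\,dt\,.
\end{equation}

Write $\E_{q,r}$ for expectation when server 1 has residual time $r$, the other $k-1$ servers have independent equilibrium residual times, and $q$ customers are waiting. Let $\E_r^\eta=\sum_q\gamma_q^\eta\E_{q,r}$, and put $\eta_0=\kappa/(2bk)$.

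\begin{lem}\label{lem:length}
For all $r>0$ and $0<\eta\leq\infty$,
\begin{equation}\label{eq:len1}
\E_r^\eta[1+R]\leq K\left(1+\tau(1+r)+\frac1{\kappa\eta}\right)\,.
\end{equation}
If $\tau>2$, then also
\begin{equation}\label{eq:len2}
\E_r^{\eta_0}\left[(1+R)^2\right]\leq K\tau^2(\tau+r)^2\,.
\end{equation}
\end{lem}
\begin{proof}
Take $\varphi(n)=(n-k)^+$, and write $Q(t)=\varphi(W(t))$.

\emph{Step 1: the first moment, averaged over $r$.} Let $w\equiv1$ and $f=V$. By Lemma \ref{lem:run}, $f_q'(r)=\E_{q,r}\sum_{n<R}I(t_n<H)$. Hence $x_q$ and $y_q$ are nondecreasing in $q$ and in $H$. By (\ref{eq:gen2})--(\ref{eq:dynkin}),
\begin{equation}\label{eq:Q}
\E_{\mu_\eta}Q(H)-\frac1\eta=\lambda\eta\left(\langle y\rangle_\eta-y_0\right)-\kappa\langle x\rangle_\eta\,,\qquad\E_{\nu_*}Q(H)=\lambda Bx_0\,.
\end{equation}
If $\eta\leq\eta_0$, the right-hand side of the first identity is at most $-\kappa\langle x\rangle_\eta/2$. So
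\begin{equation}\label{eq:xbar}
\langle x\rangle_\eta\leq\frac2{\kappa\eta}\quad(\eta\leq\eta_0)\,,\qquad\E_{\mu_{\eta_0}}Q(H)\leq\frac1{\eta_0}\,.
\end{equation}
For $\eta\geq\eta_0$, monotonicity, (\ref{eq:Q}) and (\ref{eq:xbar}) give
\begin{equation}\label{eq:ybar}
\lambda\eta\left(\langle y\rangle_\eta-y_0\right)\leq\frac3{\eta_0}\,,\qquad\lambda By_0\leq\frac b{\eta_0}\,.
\end{equation}
If $\tau>2$, then (\ref{eq:erl}) and (\ref{eq:ybar}) show that $y_0\leq K\tau$, and that $\langle y\rangle_\eta\leq K\tau+K/(\kappa\eta)$ for $\eta\geq\eta_0$. If $\tau\leq2$, then $\eta_0\geq1/(4b\sqrt k)$. In both cases $\langle y\rangle_\eta\leq K/(\kappa\eta)$ whenever $\eta\leq1/(4b\sqrt k)$. Since $\F_e\geq1/2$ on $[0,1/2]$, letting $H\to\infty$ gives
\begin{equation}\label{eq:av1}
\int_0^{1/2}\E_s^\eta R\,ds\leq\frac K{\kappa\eta}\qquad\mbox{for }\eta\leq\frac1{4b\sqrt k}\,.
\end{equation}

\emph{Step 2: the second moment, averaged over $r$.} Let $\tau>2$ and $\eta\leq\eta_0$. Keep $V,x,y$ as in Step 1, and let $V^*,x^*,y^*$ correspond to $w(t)=t$. By (\ref{eq:Q}), $\E_{\nu_*}Q(t)$ is nondecreasing in $t$. Hence $\E_{\mu_\eta}Q(H)\geq\E_{\nu_*}Q(t)$ for $t\leq H$. Using (\ref{eq:gen2}) and (\ref{eq:dynkin}),
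$$
\frac\kappa2\langle x^*\rangle_\eta\leq-\mu_\eta\A V^*=\int_0^H\left[\E_{\mu_\eta}Q(t)-\E_{\mu_\eta}Q(H)\right]dt\leq\mu_\eta V-\nu_*V\,.
$$
Now $\mu_\eta V-\nu_{k-1}V=\langle y\rangle_\eta+\langle x\rangle_\eta/\eta\leq K/(\kappa\eta^2)$ by (\ref{eq:xbar}). Also $\nu_{n+1}V-\nu_nV\leq y_0$ for $n<k$, by Lemma \ref{lem:run}, and $\nu_*$ has $\lambda(1-B)$ customers on average. Hence
$$
\nu_{k-1}V-\nu_*V\leq(\kappa+\lambda B)y_0\leq\frac K{\eta_0}\leq\frac K{\kappa\eta^2}\,.
$$
It follows that $\langle y^*\rangle_\eta\leq K/(\kappa\eta)^2$. By (\ref{eq:ld}), $\E[R^2]\leq K+K\E\sum_{n<R}t_n$. Letting $H\to\infty$, we obtain
\begin{equation}\label{eq:av2}
\int_0^{1/2}\E_s^\eta[R^2]\,ds\leq\frac K{(\kappa\eta)^2}\qquad\mbox{for }\eta\leq\eta_0\,.
\end{equation}

\emph{Step 3: fixed $r$.} Before time $r$, the other servers form a queue with $j=k-1$ servers. For this queue let $f\geq0$ be bounded and increasing. Then
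$$
\langle x\rangle_\eta=\sum_q\gamma_q^\eta\left(f_{q+1}(0)-f_q(0)\right)\leq\eta\sum_q\gamma_q^\eta f_q(0)\leq\eta\,\mu_\eta f\,.
$$
Since $j-\lambda\geq-1$, (\ref{eq:gen2}) gives $\mu_\eta\A f\leq(bk\eta^2+\eta)\mu_\eta f$. This inequality is immediate if $k=1$, when there are only arrivals.

Apply it to $f(\xi)=\E[\min(R^p,N)\,|\,\xi,r]$, for $p=1,2$ and each $r$. These functions are increasing by Lemma \ref{lem:run}(i). Gronwall's inequality and the limit $N\to\infty$ give
$$
\E_r^\eta[R^p]\leq e^{(bk\eta^2+\eta)(r-s)}\,\E_s^\eta[R^p]\,,\qquad s\leq r\,.
$$
The exponential factor is at most $K$ if $1/\eta\geq\sqrt k(1+r)$. By Lemma \ref{lem:run}(i), we may replace $1/\eta$ by $1/\eta+4b\sqrt k(1+r)$ in proving (\ref{eq:len1}), and do likewise with $\eta_0$ in (\ref{eq:len2}). For $r\geq1/2$, both bounds now follow from (\ref{eq:av1}) and (\ref{eq:av2}) on averaging over $s$. For $r<1/2$ they follow from Lemma \ref{lem:run}(ii), since $n^*$ and $t_{n^*}$ have second moments at most $K$ by (\ref{eq:ld}).
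\end{proof}

Now let $\varphi$ be bounded, and define
$$
m_q(r)=\E_{q,r}\sum_{n=0}^R\Delta\varphi(L_n)\,,\qquad\overline m(r)=\sum_{q\geq0}(1-\rho)\rho^qm_q(r)\,.
$$
From now on we write $x_q=\int m_q\F$ and $y_q=\int m_q\F_e$. Take $f=V$ with $w\equiv1$ in Lemma \ref{lem:gen}, and let $H\to\infty$ in (\ref{eq:dynkin}). Lemma \ref{lem:length} justifies dominated convergence, and we obtain the Stein equation
\begin{equation}\label{eq:stein}
\E\varphi(W)-\varphi(k+q)=\lambda(y_{q+1}-y_q)-\kappa x_q\,,\qquad q\geq0\,,
\end{equation}
together with $\E\varphi(W)-\E[\varphi(Y)\,|\,Y<k]=\lambda Bx_0$. Average these identities over the law of $Y$. The law $(1-\rho)\rho^q$ is $\gamma^\eta$ with $\eta=\kappa/\lambda$, and $(1-C)\lambda B=\kappa C$. The result is
\begin{equation}\label{eq:error}
\E\varphi(W)-\E\varphi(Y)=\kappa C\int_0^\infty h(r)\left(m_0(r)-\overline m(r)\right)dr\,.
\end{equation}

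\subsection{Smoothing}

Since $\kappa C$ may be of order $\sqrt k$, we need cancellation in the terms $\Delta\varphi(L_n)$. In this subsection we assume that
\begin{equation}\label{eq:short}
\P(S\leq1/8)\leq1/4\,.
\end{equation}
The idea is to add one customer with a long service time, which hardly changes the law of the input. This need not increase the final count by exactly one, since other customers are delayed. However, the excess is a sum of terms of the same form as the one we wish to bound.

\begin{lem}\label{lem:smooth}
Let $t\leq1/8$. Consider a queue with finitely many servers, which first become free at given times in $[0,\infty]$. Suppose the arrivals on $(0,t]$ are Poisson, with a finite atomless mean measure of total mass at least $\mu>0$. Let $X$ be the number of these arrivals present at time $t$. Let $E$ be the event that no server is free at any of finitely many given times in $[0,t)$. Then, for any $\varphi:\mathbb Z^+\to[0,1]$,
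$$
\left|\E\left[I(E)\Delta\varphi(X)\right]\right|\leq15\mu^{-1/2}\,.
$$
\end{lem}
\begin{proof}
Let $\Psi(\mu)\leq1$ be the supremum of the left-hand side over all the data in the statement, and let $\Psi(\mu)=1$ for $\mu\leq0$.

Choose $u_0$ so that $(0,u_0]$ has mean measure $\mu/2$. Add a customer at an independent time $u$, drawn from the normalised mean measure on $(0,u_0]$. Give it service time $v\in[0,1/8]$. Let $X_v$ be the number of the original arrivals now present at time $t$, and let $E_v$ be the event corresponding to $E$. Both $X_v$ and $I(E_v)$ are nondecreasing in $v$, with $X_0=X$ and $E_0=E$.

Up to time $t$, taking $v=1/8$ has the same effect as any longer service time, and the added customer is still present at $t$. The number of arrivals in $(0,u_0]$ with service time exceeding $1/8$ is Poisson with mean at least $3\mu/8$. Adding one such arrival changes the law of the input by at most $2\mu^{-1/2}$ in total variation. Hence both
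$$
\left|\E[I(E_{1/8})\varphi(X_{1/8}+1)]-\E[I(E)\varphi(X)]\right|\quad\mbox{and}\quad\P(E_{1/8})-\P(E)
$$
are at most $2\mu^{-1/2}$. Follow $I(E_v)\varphi(X_v+1)$ as $v$ increases. Almost surely $X_v$ has only unit jumps, none of which coincides with a jump of $I(E_v)$. Therefore
\begin{equation}\label{eq:jumps}
\left|\E[I(E)\Delta\varphi(X)]\right|\leq4\mu^{-1/2}+\Big|\E\sum_{v:X_{v+}>X_{v-}}I(E_v)\Delta\varphi(X_{v-}+1)\Big|\,.
\end{equation}

Condition on $u$ and on the customers arriving before $u$. These determine the time $a$ at which the added customer starts service. Its server then begins a run with first epoch $t_0=a+v$. A jump of $X_v$ occurs when the completion time of some customer crosses $t$. That customer's starting time does not depend on its own service time. As a function of $v$, the starting time has slope $1$ if the customer belongs to the run, and slope $0$ otherwise. Integrating over the customer's service time and changing variables, we may write the last expectation in (\ref{eq:jumps}) as
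$$
\sum_{n\geq1}\int_0^{1/8}\E\left[g(t-t_{n-1})\,I(R\geq n)\,I(E')\,\Delta\varphi(X'+1)\right]dv\,.
$$
Here $g$ vanishes on $(-\infty,0]$. The event $E'$ and the count $X'$ refer to the system in which the $n$th customer of the run holds its server until time $t$, and $X'$ counts no customer of the run.

Condition further on the epochs and on the arrival times of the $n$ deleted customers. These all arrived after $u$, since earlier customers started service by time $a$. By (R1) and (R2), the reduced queue on $(u,t]$ is a queue of the kind in the lemma. Its mean measure has mass stochastically at least $\mu/2-\Gamma_n$. Up to a factor fixed by the conditioning, $I(R\geq n)I(E')$ is the indicator that no server is free at finitely many given times. Also, $X'$ differs by a fixed constant from the count in the lemma. So, given $u$, the earlier customers and the epochs, the mean of $I(R\geq n)I(E')\Delta\varphi(X'+1)$ has modulus at most
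$$
\E\Psi(\mu/2-\Gamma_n)\leq\Psi(\mu/4)+\P(\Gamma_n>\mu/4)\leq\Psi(\mu/4)+2\sqrt{n/\mu}\,.
$$
By (\ref{eq:short}),
$$
\int_0^{1/8}\E g(t-t_{n-1})\,dv\leq\P(S_1+\cdots+S_n\leq1/8)\leq4^{-n}\,.
$$
Substituting into (\ref{eq:jumps}) gives $\Psi(\mu)\leq5\mu^{-1/2}+\Psi(\mu/4)/3$. Thus $\psi(\mu)=\sqrt\mu\,\Psi(\mu)$ satisfies $\psi(\mu)\leq5+\frac23\psi(\mu/4)$. Since $\psi\leq1$ on $(0,1]$, induction gives $\psi\leq15$.
\end{proof}

\begin{lem}\label{lem:point}
For any initial state $(\xi,r)$, any $a>0$ and any $\varphi:\mathbb Z^+\to[0,1]$,
$$
\Big|\E\sum_{n=0}^RI(t_n\geq a)\Delta\varphi(L_n)\Big|\leq\frac{K\,\E[1+R]}{\sqrt{\lambda\min(a,1)}}\,.
$$
\end{lem}
\begin{proof}
Fix $n$ and condition on the epochs, with $t_n\geq a$. Let $u=(t_n-1/8)^+$, and let $J_n$ be the number of epochs in $[u,t_n)$. Condition on the history before time $u$, which determines whether $R\geq n-J_n$. On that event apply (R1) and (R2) from time $u$, with $J_n$ deletions. Condition also on the service times of the undeleted customers who were waiting at $u$. This fixes the times at which the servers become free for later arrivals.

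Lemma \ref{lem:smooth} now applies, with mass stochastically at least $\mu-\Gamma_{J_n}$, where $\mu=\lambda\min(a,1/8)$. So the conditional mean of $I(R\geq n)\Delta\varphi(L_n)$ has modulus at most $K(1+J_n)\mu^{-1/2}I(R\geq n-J_n)$.

If $J_n=i$, then $S_{n-i+1},\ldots,S_n$ are all at most $1/8$. These variables are independent of $\{R\geq n-i\}$. Hence
$$
\sum_{n\geq0}\E\left[(1+J_n)I(R\geq n-J_n)\right]\leq\sum_{i\geq0}(1+i)4^{-i}\sum_{l\geq0}\P(R\geq l)\leq2\E[1+R]\,.\qedhere
$$
\end{proof}

\subsection{Completion of the proof}

Let $\varphi$ take values in $[0,1]$, and write $\theta(r)=r^{-1/2}+r\geq1$. Since $d_{TV}\leq1$, we may assume that $D(S)$ is smaller than any given constant depending on $b$. The function $h(t)-t$ is nonincreasing, so $h(t)\geq-\sqrt{2D(S)}$ for all $t$. Hence $\F(1/8)\geq7/8-\sqrt{2D(S)}$, and we may assume (\ref{eq:short}).

Suppose first that $\tau\leq2$. Lemma \ref{lem:point} with $a=r$, together with (\ref{eq:len1}), gives $|m_0(r)|+|\overline m(r)|\leq K\theta(r)/\sqrt\lambda$. The theorem follows from (\ref{eq:error}) and (\ref{eq:erl}).

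For the rest of the proof let $\tau>2$. The same two bounds give
\begin{equation}\label{eq:m0}
|m_0(r)|\leq K\theta(r)/\kappa\,.
\end{equation}
For $\overline m$ they lose a factor $\tau$. We recover it by showing that $\overline m$ varies little with $r$, and then using the Stein equation to control its level.

Write $\gamma=\gamma^{\eta_0}$. Call a real sequence $\omega$ \emph{admissible} if, for all $q\geq0$,
$$
|\omega_q|\leq6b^2\gamma_q\qquad\mbox{and}\qquad|\omega_{q+1}-\omega_q|\leq6b^2\eta_0\gamma_q\,.
$$
For such a sequence put $m_\omega=\sum_q\omega_qm_q$. Since $\eta_0=(1-\rho)/(2b)$, the sequence $(1-\rho)\rho^q$ is admissible.

\begin{lem}\label{lem:flat}
If $\omega$ is admissible and $0<s<r$, then
$$
|m_\omega(r)-m_\omega(s)|\leq\frac{K(1+r)}{\kappa\sqrt{\min(s,1)}}\,.
$$
\end{lem}
\begin{proof}
If $r\geq\tau$, bound each term separately using Lemma \ref{lem:point} and (\ref{eq:len1}). So let $r<\tau$, and put $u=r-s$. Define
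$$
f(\xi)=\E\Big[\sum_{n=0}^R\Delta\varphi(L_n)\,\Big|\,\xi,s\Big]\,,\qquad\ell(\xi)=\E[1+R\,|\,\xi,s]\,.
$$
Then $\ell$ is increasing, and $|f|\leq\alpha\ell$ with $\alpha=K/\sqrt{k\min(s,1)}$, by Lemma \ref{lem:point}.

Give each of the other $k-1$ servers an equilibrium residual time and its own sequence of service times. Use these, and a single arrival process, for every initial number $q$ of waiting customers. Let $\xi^q$ be the resulting state at time $u$, so that $m_q(r)=\E f(\xi^q)$.

If the servers never fell idle, their completions would form independent stationary renewal processes. Let $Z(t)$ be the number of arrivals minus the number of these renewals in $[0,t]$. Let $\mathbf r$ be the vector of their residual times at $u$. It has independent equilibrium coordinates, so $m_q(s)=\E f(\mathbf r,q)$. Put $Z=Z(u)$, $U=-\min_{t\leq u}Z(t)$ and $Z^*=\max_{t\leq u}|Z(t)|$. If $q\geq U$, no server falls idle and $\xi^q=(\mathbf r,q+Z)$. Therefore
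\begin{multline}\label{eq:three}
m_\omega(r)-m_\omega(s)=\E\sum_{q<U}\omega_qf(\xi^q)-\E\sum_{q<U+Z}\omega_qf(\mathbf r,q)\\
+\E\sum_{q\geq U}(\omega_q-\omega_{q+Z})f(\mathbf r,q+Z)\,.
\end{multline}

Let $\Lambda_1=\sum_q\gamma_q\ell(\xi^q)$ and $\Lambda_2=\sum_q\gamma_q\ell(\mathbf r,q)$. We claim that each term in (\ref{eq:three}) has modulus at most $K\alpha\eta_0\E[Z^*(\Lambda_1+\Lambda_2)]$.

For the third term, use $|\omega_q-\omega_{q+Z}|\leq K\eta_0|Z|(\gamma_q+\gamma_{q+Z})$. For the second, note that $\gamma_q\gamma_i\leq\eta_0\gamma_{q+i}$, so that monotonicity gives
$$
\gamma_q\ell(\mathbf r,q)\leq\gamma_q\sum_{i\geq0}\gamma_i\ell(\mathbf r,q+i)\leq\eta_0\Lambda_2\,.
$$
For the first, $\{q<U\}$ is the event that a server in system $q$ falls idle by time $u$. When this first happens, system $q+i$ is in a larger state. The strong Markov property and Lemma \ref{lem:run}(i) give $\E[I(q<U)\ell(\xi^q)]\leq\E[I(q<U)\ell(\xi^{q+i})]$. Averaging over $i$ as before,
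$$
\gamma_q\E[I(q<U)\ell(\xi^q)]\leq\eta_0\E[I(q<U)\Lambda_1]\,.
$$
Summing over $q$ proves the claim.

By Jensen's inequality and (\ref{eq:len2}), $\|\Lambda_1\|_2+\|\Lambda_2\|_2\leq K\tau^2$. We also have $\|Z^*\|_2\leq K\sqrt k(1+r)$. Since $Z(\cdot)$ has stationary increments, it suffices to check this on $[0,1]$. The drift is $1-\kappa$, of modulus at most $\sqrt k$, and Doob's inequality handles the arrivals. Let $T_{i,n}$ be the $n$th renewal at server $i$. Symmetrization and Doob's inequality give
$$
\Big\|\sup_{t\leq1}\Big|\sum_i\left[I(T_{i,n}\leq t)-\P(T_{i,n}\leq t)\right]\Big|\,\Big\|_2\leq4\sqrt{k\P(T_{i,n}\leq1)}\,,
$$
and the sum over $n$ is at most $K\sqrt k$ by (\ref{eq:ld}).

The Cauchy--Schwarz inequality now bounds (\ref{eq:three}) by $K\alpha\eta_0\sqrt k(1+r)\tau^2$. Since $\eta_0\tau^2=1/(2b\kappa)$, this is the stated bound.
\end{proof}

Let $M=\sum_q\gamma_q|y_q|$, which is finite by Lemma \ref{lem:length}. For admissible $\omega$ we have $|\int m_\omega\F_e|=|\sum_q\omega_qy_q|\leq KM$. Lemma \ref{lem:flat} gives $|m_\omega(r)-m_\omega(s)|\leq K\theta(r)\theta(s)/\kappa$ for all $r,s>0$. Integrate this against $\F_e(s)$, whose integral is at least $1/2$, to obtain
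\begin{equation}\label{eq:level}
|m_\omega(r)|\leq K\left(M+\frac1\kappa\right)\theta(r)\,.
\end{equation}
To bound $M$, choose
$$
\omega_q=(1-\rho)\sum_{i=0}^q\rho^{q-i}\gamma_i\,\mathrm{sgn}(y_i)\,,\qquad\omega_{-1}=0\,.
$$
Since $\rho(1+\eta_0)\leq1-(1-\rho)/2$, we have $|\omega_q|\leq2\gamma_q$. Moreover,
$$
k\omega_q-\lambda\omega_{q-1}=\kappa\gamma_q\,\mathrm{sgn}(y_q)\,.
$$
It follows that $|\omega_{q+1}-\omega_q|\leq3(1-\rho)\gamma_q$, so $\omega$ is admissible. The right-hand side of (\ref{eq:stein}) equals $\lambda y_{q+1}-ky_q-\kappa\int hm_q$, and its left-hand side has modulus at most $1$. Multiplying by $\omega_q$, summing by parts and using (\ref{eq:level}), we find that
$$
\kappa M\leq2+\kappa\left|\int hm_\omega\right|\leq2+KD(S)(\kappa M+1)\,.
$$
We may assume that $KD(S)\leq1/2$, and then $\kappa M\leq5$. Now (\ref{eq:level}) gives $|\overline m(r)|\leq K\theta(r)/\kappa$. Together with (\ref{eq:m0}) and (\ref{eq:error}), this shows that $|\E\varphi(W)-\E\varphi(Y)|\leq KD(S)$. Theorem \ref{thm:main} is proved.

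\section{Some further results}\label{sec:further}

We close with two more consequences of the identity (\ref{eq:error}).

\subsection{Sharpness of the exponent}

The order of the bound in Corollary \ref{cor:nbue} is attained by the probability of delay.

\begin{thm}\label{thm:sharp}
There is an absolute constant $c>0$ with the following property. For every sufficiently small $\varepsilon>0$ there are $k$, $\lambda<k$ and an NBUE service time with mean $1$ and variance $1-\varepsilon$ such that
$$
\P(W\geq k)-C\geq c\,\varepsilon^{3/4}\,.
$$
\end{thm}
\begin{proof}
For $0<\delta\leq1/4$, define $\delta'\leq3\delta$ by $e^{-2(\delta'-\delta)}=1-2\delta$. Let $S$ have failure rate $0$ on $[0,\delta)$, $2$ on $[\delta,\delta')$, and $1$ thereafter. Then $\E S=1$, and $S$ has a density bounded by $2$, so (\ref{eq:short}) holds. We have $h(t)=t$ on $[0,\delta]$. The function $h$ decreases convexly to $0$ on $[\delta,\delta']$, and vanishes thereafter. So $S$ is NBUE. By (\ref{eq:mom}), $\varepsilon=1-\Var(S)$ is continuous in $\delta$ and lies in $[\delta^2,3\delta^2]$.

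Take $k=\lceil1/\delta\rceil$, $\lambda=k-\sqrt k$ and $\varphi(n)=I(n\geq k)$. Then $\tau=1$ and $m_q(r)=\P_{q,r}(L_R=k-1)$. Let $r\leq3\delta$. Considering the event that nothing happens before time $r$ gives
$$
m_0(r)\geq e^{-kr}(1-r)^k\geq e^{-7}
$$
for small $\delta$.

We claim that $\overline m(r)\to0$ as $\delta\to0$, uniformly in $r\leq3\delta$. Fix $a\in(0,1)$ and split the event $\{L_R=k-1\}$ into three parts. If $R=0$, the initial number waiting is at most the number of renewals in $[0,r]$ of $k-1$ stationary renewal processes. This has probability at most $(1-\rho)(1+kr)$, which tends to $0$. If $R\geq1$ and $t_R<a$, then $S_1<a$, which has probability at most $2a$. The part with $t_R\geq a$ has probability at most $K/\sqrt{\lambda a}$, by Lemma \ref{lem:point} and (\ref{eq:len1}). Since $a$ is arbitrary, the claim follows.

By (\ref{eq:erl}), $C/(1-C)=\lambda B/\kappa\geq e^{-3}$. So for small $\delta$, (\ref{eq:error}) shows that $\P(W\geq k)-C$ is at least a positive constant times $\sqrt k\int h$. This is at least $\delta^{3/2}/2$.
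\end{proof}

In these examples customers are \emph{more} likely to wait than under exponential service, although an NBUE service time is smaller than the exponential in the convex order. Thus the stochastic monotonicity of the waiting time conjectured by Whitt \cite{w83} fails if variability is understood in that sense. We claim no priority for this qualitative observation.

\subsection{Wasserstein distance and the mean waiting time}

The singular weight $t^{-1/2}$ is not needed for Lipschitz test functions. Let $d_W$ denote the Wasserstein distance, the supremum of $|\E\varphi(W)-\E\varphi(Y)|$ over $1$-Lipschitz $\varphi$.

\begin{thm}\label{thm:wass}
Suppose that $\E S=1$ and (\ref{eq:mrl}) holds. Then for all $k\geq1$ and $0<\lambda<k$,
$$
d_W(\mathcal L(W),\mathcal L(Y))\leq K''(b)\,C\left(k-\lambda+\frac k{k-\lambda}\right)\int_0^\infty(1+t)|h(t)|\,dt\,,
$$
where $K''(b)$ depends only on $b$.
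\end{thm}
\begin{proof}
By truncation it suffices to consider bounded $\varphi$. As in Section \ref{sec:proof}, we may assume that $S$ has a density. Neither (\ref{eq:error}) nor Lemma \ref{lem:length} used (\ref{eq:short}). Since $|m_q(r)|\leq\E_{q,r}[1+R]$, (\ref{eq:len1}) gives $|m_0(r)|+|\overline m(r)|\leq K(1+\tau^2)(1+r)$. Substitute this into (\ref{eq:error}).
\end{proof}

To illustrate, let $S$ be NBUE, and suppose that $\rho\geq1/2$ and $k-\lambda\leq a\sqrt k$ for some $a>0$. This covers the Halfin--Whitt regime and all heavier loads. By Little's law the mean waiting time is $(\E W-\lambda)/\lambda$, while Erlang's formula for it is $(\E Y-\lambda)/\lambda=C/(k-\lambda)$. Theorem \ref{thm:wass} and (\ref{eq:mom}) show that the ratio of these two quantities differs from $1$ by at most an absolute constant times $(1+a^2)(1-\E[S^3]/6)$.

\end{document}
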